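# Minimax Multiple Shrinkage Towards Nested Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multivariate normal mean with identity covariance and squared error loss, we ask how closely one estimator can follow the best of the positive-part Stein estimators that shrink towards a chain of nested subspaces. Suppose that the smallest codimension and all gaps between codimensions are at least $d$. For large $d$, a minimax estimator retains all but a fraction $O(d^{-3/2}(3/4)^{d/2})$ of the best risk reduction, at every parameter value, in every dimension and for any number of targets. A lower bound for the two targets of codimensions $d$ and $2d$ shows that this order is exact. For the same two targets, the multiple shrinkage Stein estimator of George (1986) has maximum excess risk at least $(3-2\sqrt2-o(1))d$, whatever its prior weights. For nested targets with arbitrary gaps, a minimax estimator has risk within an absolute constant of the best Stein risk. The new estimators are defined through a linear elliptic equation and are not in closed form.

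## 1. Introduction

Let $Y\sim N_p(\theta,I)$, and let $R(\theta,\delta)=E_\theta\|\delta(Y)-\theta\|^2$. The risk reduction of an estimator $\delta$ is

$$g(\theta,\delta)=p-R(\theta,\delta),$$

so $\delta$ is minimax exactly when $g(\cdot,\delta)\ge0$.

Suppose that prior information points to a chain of affine subspaces $V_1\supset\cdots\supset V_K$, with codimensions $3\le q_1<\cdots<q_K\le p$. After a rigid motion, the squared distance from $y$ to $V_k$ is $s_k=\|y^{(k)}\|^2$, where $y^{(k)}=(y_1,\dots,y_{q_k},0,\dots,0)'$. The positive-part Stein estimator for the target $V_k$ is

$$\delta_k^S(y)=y-\Big[1\wedge\frac{q_k-2}{s_k}\Big]y^{(k)}.$$

We would like one estimator whose risk reduction is everywhere close to

$$\bar g(\theta)=\max_k g(\theta,\delta_k^S).$$

George (1986) proposed for this purpose the minimax estimator

$$\delta_*^S=\sum_k\rho_k^S\delta_k^S,\qquad \rho_k^S=\frac{w_km_k}{\sum_jw_jm_j}. \tag{1.1}$$

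Here the $w_k>0$ are prior weights, and $m_k$ equals $\{(q_k-2)/(es_k)\}^{(q_k-2)/2}$ if $s_k\ge q_k-2$ and $e^{-s_k/2}$ otherwise. For nested targets he suggested a calibration of the weights. With $p=10$, it came within one unit of the best Stein risk at the parameter values he simulated. He cautioned that these values covered little of the parameter space.

We show that no calibration gives such a bound uniformly in the dimension, but that another minimax estimator does. We also determine how small the loss can be when the targets are spaced apart. Call a chain *$d$-separated* if $q_1\ge d$ and $q_{k+1}-q_k\ge d$ for all $k$. For a chain $\mathcal V$, put

$$\varepsilon(\mathcal V)=\inf\{\varepsilon\ge0:\ \text{some }\delta\text{ has } g(\theta,\delta)\ge(1-\varepsilon)\bar g(\theta)\text{ for all }\theta\}.$$

Let $\varepsilon_d$ be the supremum of $\varepsilon(\mathcal V)$ over all $d$-separated chains, of any length and in any dimension. Our main result is that, for all large $d$,

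$$c\,d^{-3/2}(3/4)^{d/2}\ \le\ \varepsilon_d\ \le\ C\,d^{-3/2}(3/4)^{d/2}. \tag{1.2}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. By comparison, for the chain $q_k=kd$, the fraction of $\bar g$ that $\delta_*^S$ retains uniformly in $\theta$ is at most $1/K^2$.

The closest earlier results concern aggregation. Leung and Barron (2006) combine $K$ least squares estimators at an additive cost of $4\log K$, and they obtain a logarithmic bound for Stein estimators as well. Bellec (2018) treats general affine estimators. For ordered linear smoothers, Chernousova, Golubev and Krymova (2013) obtain a logarithmic remainder, and Bellec and Yang (2020) reduce it to a constant. These last results do not cover Stein estimators, which adapt the amount of shrinkage: linear rules indexed by both a target and an amount are not ordered. An additive bound also does not imply minimaxity, nor does it retain any fixed fraction of $\bar g$.

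Blockwise Stein rules satisfy asymptotically sharp oracle inequalities [Cavalier and Tsybakov (2001)]. Hansen (2014) shows that Mallows averaging over nested models improves on the asymptotic risk of least squares when regressors enter in groups of at least four. Bhagwat, Strawderman and George (2026) construct proper Bayes minimax multiple shrinkage estimators for point targets. None of these gives a bound like (1.2).

Section 2 contains the lower bounds, first for $\delta_*^S$ and then for all estimators. Section 3 constructs an estimator attaining the upper bound in (1.2). Section 4 treats chains with arbitrary gaps.

## 2. Limits on multiple shrinkage

For $\delta(y)=y+f(y)$, the identity of Stein (1981) gives $g(\theta,\delta)=E_\theta D\delta(Y)$, where $D\delta=-2\operatorname{div}f-\|f\|^2$. Write $D_k=D\delta_k^S$. Formulas (3.9) and (3.10) of George (1986) give

$$D_k=\begin{cases}(q_k-2)^2/s_k,&s_k\ge q_k-2,\\ 2q_k-s_k,&s_k<q_k-2,\end{cases}\qquad\qquad D\delta_*^S\le\sum_k\rho_k^SD_k. \tag{2.1}$$

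### 2.1. The multiple shrinkage Stein estimator

Away from the targets, the $D_k$ share one degree of homogeneity, while the $m_k$ have different degrees. Weights that select the right target at one scale therefore select the wrong one at another.

**THEOREM 1.** (i) *For every chain and all positive weights,*

$$\inf_\theta\frac{g(\theta,\delta_*^S)}{\bar g(\theta)}\le\Big(\frac{q_1-2}{q_K-2}\Big)^2.$$

(ii) *For $K=2$, $q_1=d$ and $q_2=p=2d$,*

$$\liminf_{d\to\infty}\ \frac1d\,\inf_{w_1,w_2}\ \sup_\theta\Big[R(\theta,\delta_*^S)-\min_kR(\theta,\delta_k^S)\Big]\ge3-2\sqrt2.$$

PROOF. (i) Take $\theta=(t,0,\dots,0)'$ and let $t\to\infty$. The $D_k$ are bounded, and the event $\|Y-\theta\|>t/2$ has exponentially small probability. Outside that event, $t^2D_k$ is bounded and $\rho_k^S=O(1/t)$ for $k\ge2$. Thus $t^2E_\theta D_k\to(q_k-2)^2$, and (2.1) gives $\limsup t^2g(\theta,\delta_*^S)\le(q_1-2)^2$.

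(ii) It suffices to consider sequences along which $(w_2/w_1)^{2/d}\to e\kappa$, with $\kappa\in[0,\infty]$. Choose $\theta$ constant on each half of the coordinates, so that $s_1/d\to\mu_1\ge1$ and $s_2/(2d)\to\mu_2\ge1$ in probability. Then, in probability,

$$\frac{D_1}d\to\frac1{\mu_1},\qquad \frac{D_2}d\to\frac2{\mu_2},\qquad \Big(\frac{\rho_2^S}{\rho_1^S}\Big)^{2/d}\to\frac{\kappa\mu_1}{\mu_2^2}.$$

Since $0\le D_k/d\le4$, we may pass to the limit in the expectation of (2.1).

Put $\kappa_0=3+2\sqrt2$. If $\kappa\le\kappa_0$, take $\mu_1=\mu_2=\mu>\kappa_0$. Then $\rho_1^S\to1$, and the excess risk is at least $(1/\mu-o(1))d$. Now let $\mu\downarrow\kappa_0$.

If $\kappa>\kappa_0$, take $\mu_1=1$ and $\mu_2=\sqrt{\kappa_0}$. Then $\rho_2^S\to1$, and the excess risk is at least $(1-2/\sqrt{\kappa_0}-o(1))d$. Both limits equal $3-2\sqrt2$. □

### 2.2. Arbitrary estimators

For $j<k$, write

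$$r=\frac{q_j}{q_k},\qquad \Delta=1-r,\qquad N=q_j\Delta,\qquad B=\frac{s_j}{s_k},\qquad X=\log\frac B{r^2}.$$

We add the subscript $jk$ when needed. The symbols $E$ and $P$ without a subscript refer to the uniform distribution of $y^{(k)}$ on a sphere. Under it, $B$ has the $\mathrm{Beta}(q_j/2,(q_k-q_j)/2)$ distribution.

The next proof uses widely spread priors, in the manner of Bickel (1981).

**THEOREM 2.** *For any chain $\mathcal V$ and any $j<k$,*

$$\varepsilon(\mathcal V)\ge\frac{\gamma}{1+\gamma}>0,\qquad\text{where}\quad \gamma=E\Big(\frac{(q_j-2)^2}{(q_k-2)^2B}-1\Big)_+.$$

*Moreover, $\inf_\delta\sup_\theta[\bar g(\theta)-g(\theta,\delta)]>0$ whenever $K\ge2$.*

PROOF. Let $u$ be smooth and compactly supported with $\int u^2=1$, and put $\pi_t(\theta)=t^{-p}u^2(\theta/t)$. The Bayes risk equals $p$ minus the Fisher information of the marginal density [Brown (1971)]. Convolution does not increase Fisher information, so every $\delta$ satisfies

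$$t^2\int g(\theta,\delta)\pi_t(\theta)\,d\theta\le4\int\|\nabla u\|^2.$$

By (2.1) and Fatou's lemma,

$$\liminf_{t\to\infty}t^2\int\bar g\,\pi_t\ge\int\max\Big\{\frac{(q_j-2)^2}{s_j},\frac{(q_k-2)^2}{s_k}\Big\}u^2.$$

If $u$ is radial in $y^{(k)}$, the right side equals $(1+\gamma)(q_k-2)^2\int u^2/s_k$.

Hardy's inequality $(q_k-2)^2\int u^2/s_k\le4\int\|\nabla u\|^2$ is sharp among such $u$. To see this, multiply a nearly optimal radial function by a slowly varying function of the other coordinates. Hence, for each $0\le\varepsilon<\gamma/(1+\gamma)$, there are $u$ and $t$ with

$$(1-\varepsilon)\int\bar g\,\pi_t>\sup_\delta\int g(\theta,\delta)\pi_t(\theta)\,d\theta.$$

This proves the first assertion. The case $\varepsilon=0$ proves the second. □

### 2.3. The hardest pair of targets

Apart from a small correction, the event that contributes to $\gamma$ is $X\le0$. Its exponential rate is

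$$I=I_{jk}=\tfrac12\{q_j\log(1/r)-(q_k-q_j)\log(1+r)\}.$$

**LEMMA 1.** (i) *We have $2I=\min(q_j,q_k-q_j)\,h(r)$, where $h$ decreases strictly on $(0,\frac12]$ and increases strictly on $[\frac12,1)$. Also $h(\frac12)=\log(4/3)$ and $1/r\le e^{1+h(r)}$.*

(ii) *For $x\le\log(1/r)$,*

$$P(X\le x)\le CN^{-1/2}\exp\Big\{-I+\frac{q_jx}{2(1+r)}\Big\}.$$

(iii) *If $q_j=d\ge3$ and $q_k=2d$, then $\gamma\ge c\,d^{-3/2}(3/4)^{d/2}$.*

PROOF. (i) For $r\le\frac12$ we have $h(r)=\log(1/r)-(\Delta/r)\log(1+r)\ge\log(1/r)-1$, and

$$h'(r)=\frac{\log(1+r)-r}{r^2}-\frac{\Delta}{r(1+r)}<0.$$

For $r\ge\frac12$ we have $h(r)=(r/\Delta)\log(1/r)-\log(1+r)$, and

$$h'(r)=\sum_{i\ge0}\Big(\frac1{i+2}-\frac1{2^{i+1}}\Big)\Delta^i>0.$$

The bound on $1/r$ is trivial in this range.

(ii) With $b=r^2e^x$, put

$$\psi(x)=\frac{q_j}2\log\frac rb+\frac{q_k-q_j}2\log\frac{1-r}{1-b}.$$

By Stirling's formula, the density of $X$ lies between two absolute multiples of $\sqrt N e^{-\psi(x)}/(1-b)$. The function $\psi$ is convex, with $\psi(0)=I$ and $\psi'(0)=-q_j/\{2(1+r)\}$. In the stated range, $1-b\ge\Delta$. Bound $\psi$ below by its tangent at $0$ and integrate.

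(iii) Put $x_0=2\log\{(d-1)/(d-2)\}=O(1/d)$. Then $\gamma\ge E(-x_0-X)_+$. Since $|\psi'|\le d/2$ on $(-\infty,0]$, the density of $X$ is at least $c\sqrt d\,(3/4)^{d/2}$ on $[-x_0-2/d,\,-x_0-1/d]$. Integrating over this interval gives the claim. □

Theorem 2 and Lemma 1(iii) prove the lower bound in (1.2).

## 3. A minimax estimator for separated targets

### 3.1. Construction of the estimator

We first prescribe the unbiased estimate of risk reduction and then solve for the estimator. The link between such problems and elliptic equations goes back to Brown (1971).

**LEMMA 2.** *Let $H$ be bounded and measurable, and suppose that*

$$\int Hu^2\le4\int\|\nabla u\|^2\qquad\text{for all }u\in C_c^\infty(R^p). \tag{3.1}$$

*Then there is a positive function $m$ such that $\delta(Y)=Y+\nabla\log m(Y)$ satisfies $g(\theta,\delta)=E_\theta H(Y)$ for all $\theta$.*

PROOF. The Allegretto–Piepenbrink theorem states that, under (3.1), the equation $4\nabla^2v+Hv=0$ has a positive solution on $R^p$ [Cycon, Froese, Kirsch and Simon (1987), Chapter 2]. Since $H$ is bounded, Harnack's inequality and the interior gradient estimate show that $f=2\nabla\log v$ is bounded. Also

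$$-2\operatorname{div}f-\|f\|^2=-4\nabla^2v/v=H.$$

Thus $\operatorname{div}f$ is bounded too, and Stein's identity applies. Take $m=v^2$. □

Put $\bar D=\max_kD_k$ and $\eta_d=d^{-1/2}(3/4)^{d/2}$.

**THEOREM 3.** *There are absolute constants $d_0$ and $C_0$ such that, for every $d\ge d_0$ and every $d$-separated chain, the function*

$$H=\bar D-C_0\eta_d\,(1\wedge\bar D/d)$$

*is nonnegative and satisfies* (3.1). *The corresponding estimator $\delta$ is minimax, and for all $\theta$,*

$$g(\theta,\delta)\ge(1-C_0\eta_d/d)\,\bar g(\theta),\qquad R(\theta,\delta)\le\min_kR(\theta,\delta_k^S)+C_0\eta_d.$$

The risk bounds follow from (3.1) and Lemma 2, because $E_\theta\bar D\ge\bar g(\theta)$. The first of them is the upper bound in (1.2).

To prove (3.1), we strengthen the corresponding inequality for each single target. We then join these inequalities by a partition of unity, whose cost is paid by the extra terms. For the rest of this section, the chain is $d$-separated with $d\ge20$. In particular,

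$$\tfrac d2\min(j,k-j)\le N_{jk}\le\min(q_j,q_k-q_j),\qquad \Delta_{jk}\ge\frac d{2q_j}. \tag{3.2}$$

### 3.2. Inequalities for a single target

It is convenient to replace $D_k$ by the positive $C^1$ function

$$G_k=\max_{0\le b\le1}(2bq_k-b^2s_k).$$

The maximum is attained at $b_k=1\wedge(q_k/s_k)$, and $\nabla G_k=-2b_k^2y^{(k)}$. From the definitions,

$$b_k^2s_k\le b_kq_k\le G_k\le2b_kq_k,\qquad (1-4/q_k)G_k\le D_k\le G_k. \tag{3.3}$$

For the lower bound on $D_k$, note that $D_k\ge2b(q_k-2)-b^2s_k$ for $0\le b\le1$, and take $b=(1-2/q_k)b_k$.

**LEMMA 3.** *Let $j<k$.*

(i) *$G_j\le G_k\max(r,r^2/B)$.*

(ii) *If $G_j\le(1+\Delta)G_k$, then $(q_k-q_j)^2/(s_k-s_j)\ge\Delta G_k/12$.*

(iii) *If $|\log(G_k/G_j)|\le\Delta/2$, then $\|\nabla\log(G_k/G_j)\|^2\le60\,\Delta G_j/q_j^2$.*

PROOF. (i) If $B\ge r$, then $2bq_j-b^2s_j\le r(2bq_k-b^2s_k)$. If $B<r$, the same expression equals $(r^2/B)(2\tilde bq_k-\tilde b^2s_k)$, where $\tilde b=bB/r\le1$.

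(ii) Since $G_j\ge2b_kq_j-b_k^2s_j$,

$$b_k^2(s_k-s_j)\le G_j-G_k+2\Delta b_kq_k\le3\Delta G_k. \tag{3.4}$$

Now use $b_k(q_k-q_j)\ge\Delta G_k/2$.

(iii) The hypothesis implies that of (ii). Put $\beta_k=b_k^2/G_k=\min(1/G_k,\,G_k/q_k^2)$. Then $r^2e^{-\Delta/2}\le\beta_k/\beta_j\le e^{\Delta/2}$, so $|\beta_j-\beta_k|\le3\Delta\beta_j$. By (3.3) and (3.4), $\beta_js_j\le1$ and $\beta_k(s_k-s_j)\le3\Delta$. The squared norm is therefore

$$4(\beta_j-\beta_k)^2s_j+4\beta_k^2(s_k-s_j)\le36\Delta^2\beta_j+12\Delta\beta_k\le60\Delta\beta_j.\qquad\square$$

By part (i), an earlier target $j$ can compete with $k$ only when $B$ is unusually small. The next lemma controls the set

$$A_{jk}=\{B\le r^2(1+\Delta/2)\}.$$

**LEMMA 4.** *If $v$ is Lipschitz on the unit sphere of $R^{q_k}$ and $Ev=0$, then*

$$E(v^21_{A_{jk}})\le\frac{C}{q_k^2\Delta}\,E\|\nabla v\|^2,$$

*where derivatives are taken on the sphere.*

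PROOF. Write $q=q_k$ and $\mathcal E=E\|\nabla v\|^2$. On the sphere, $\|\nabla B\|^2=4B(1-B)$ and $\nabla^2B=2q(r-B)$.

Let $\zeta(B)$ equal $1$ for $B\le r(1-\Delta/2)$, equal $0$ for $B\ge r(1-\Delta/4)$, and be linear in between. On its support, $1-B\le5(r-B)/r$. Put $F=\zeta\,(r-B)/B$. Since $rq\ge20$,

$$\zeta\,\nabla^2\log B\ge qF,\qquad \zeta\,\|\nabla\log B\|^2\le20F/r,\qquad 4|\zeta'|(1-B)\le24/r.$$

Integrate $\zeta v^2\nabla^2\log B$ by parts. The set $B=0$ has codimension at least $20$ and contributes no boundary term. Using the Poincaré inequality $Ev^2\le\mathcal E/(q-1)$, we obtain

$$qE(Fv^2)\le2\Big\{\frac{20}rE(Fv^2)\,\mathcal E\Big\}^{1/2}+\frac{24\,\mathcal E}{r(q-1)}.$$

Hence $E(Fv^2)\le C\mathcal E/(rq^2)$. On $A_{jk}$ we have $\zeta=1$ and $F\ge\Delta/(4r)$. □

Later targets are handled through the coordinates that $\delta_k^S$ leaves untouched. Put $T_K=0$, and for $k<K$ put

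$$T_k=\frac1{64}\max_{i>k}\frac{(q_i-q_k)^2}{s_i-s_k}.$$

**LEMMA 5.** *There is an absolute $c_0>0$ with the following property. For $j<k$, let $W_{jk}$ be a function of $B_{jk}$ such that*

$$0\le W_{jk}\le a_j\Delta_{jk}1_{A_{jk}},\qquad\text{where }a_j\ge0\text{ and }\sum_{j<k}a_j\le c_0.$$

*Then every compactly supported Lipschitz function $u$ satisfies*

$$4\int\|\nabla u\|^2\ge\int\Big[D_k+T_k+b_kq_k\sum_{j<k}(W_{jk}-2EW_{jk})\Big]u^2.$$

PROOF. Split $\|\nabla u\|^2$ into its radial part in $y^{(k)}$, its angular part in $y^{(k)}$, and the part in the remaining coordinates.

The field $f=\delta_k^S(y)-y$ is radial. Thus four times the radial integral is at least

$$\int(4uf'\nabla u-\|f\|^2u^2)=\int D_ku^2.$$

Among the remaining coordinates, consider the disjoint blocks $q_k+(2^{n-1},2^n]$, $n\ge3$, that fit within $\{1,\dots,p\}$. In a block $z$ of size $\nu$, Hardy's inequality gives $4\int\|\nabla_zu\|^2\ge(\nu-2)^2\int u^2/\|z\|^2$. For each $i>k$, some block lies in $(q_k,q_i]$ and has $\nu-2\ge(q_i-q_k)/8$. Summing over the blocks supplies $T_k$.

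Finally, on each sphere use $u^2\le2E(u^2)+2(u-Eu)^2$ and Lemma 4. This gives

$$\sum_{j<k}E\{(W_{jk}-2EW_{jk})u^2\}\le Cc_0\,q_k^{-2}\,E\|\nabla_\omega u\|^2,$$

where $\nabla_\omega$ is the gradient on the unit sphere. The angular part of $\|\nabla u\|^2$ is $\|\nabla_\omega u\|^2/s_k$, and $b_kq_k\le q_k^2/s_k$. It suffices to take $Cc_0\le4$. □

### 3.3. Combining the targets

PROOF OF THEOREM 3. Fix $\sigma=\min(1/10,\,c_0/36)$. Let $L\ge16$ be a large absolute constant, and put $\tau=L/d$. We choose $d_0$ after $L$, so $\tau$ may be assumed as small as needed. In Steps 1–3, the constants $C$ do not depend on $L$.

*Step 1: a partition of unity.* Call the index $1$ *exceptional* if $K\ge2$ and $q_2\le3d$. All other indices are *ordinary*. Put $\lambda_j=e^{-\sigma}$ for an exceptional index and $\lambda_j=1$ for an ordinary one. If $1$ is exceptional, then $\Delta_{1k}\ge1/3$ for all $k\ge2$.

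Put $x_K=1$, and for $j<K$ define

$$t_j=\max_{k>j}\frac1{\Delta_{jk}}\log\frac{G_k}{\lambda_jG_j},\qquad x_j=1\wedge(2-t_j/\tau)_+.$$

Let $\varphi_j=\pi x_j^2/2$, and set

$$\chi_k=\sin\varphi_k\prod_{j<k}\cos\varphi_j,\qquad \rho_k=\chi_k^2.$$

One may picture inspecting the targets in order and stopping at $j$ with probability $\sin^2\varphi_j$. Then $\rho_k$ is the probability of stopping at $k$, and $Q_j=\sum_{k\ge j}\rho_k$ is the probability of reaching $j$.

The $\chi_k$ are locally Lipschitz, with $\sum\chi_k^2=1$ and $\sum\|\nabla\chi_k\|^2=\sum Q_j\|\nabla\varphi_j\|^2$. Expanding the squares gives the IMS localization formula [Cycon et al. (1987), Chapter 3]:

$$4\int\|\nabla u\|^2=\sum_k4\int\|\nabla(\chi_ku)\|^2-4\int\sum_jQ_j\|\nabla\varphi_j\|^2u^2. \tag{3.5}$$

*Step 2: the cost of stopping at the wrong target.* Fix $y$, and let $\ell$ maximize $D_k$ over the ordinary indices. Write $\Delta_{kj}=\Delta_{jk}$. By (3.2) and (3.3), every ordinary $k\ne\ell$ satisfies

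$$\log(G_k/G_\ell)\le8/q_k\le\tau\Delta_{k\ell}. \tag{3.6}$$

Thus $x_\ell=1$, and $\rho_k=0$ for $k>\ell$.

Call $j\le\ell$ *active* if $x_j>0$. An active index satisfies

$$\lambda_jG_j\ge e^{-2\tau\Delta_{jk}}G_k\qquad\text{for all }k>j. \tag{3.7}$$

For an active ordinary $j<\ell$, it follows that $|\log(G_j/G_\ell)|\le2\tau\Delta_{j\ell}$. By (3.2) and (3.3), this gives $D_\ell-D_j\le3\tau\Delta_{j\ell}G_\ell$. On the other hand, Lemma 3(ii) gives

$$T_j\ge\Delta_{j\ell}G_\ell/768. \tag{3.8}$$

Hence $D_j+T_j/2\ge D_\ell$ for every active ordinary $j$.

Now suppose that $1$ is exceptional. If it is active, then $G_1\ge e^{\sigma-2\tau}G_\ell$, and so $D_1=\bar D$. If $x_1<1$, then the definition of $t_1$ and (3.6) give $G_1\le e^{\sigma+\tau}G_\ell$. In that case (3.8) holds for $j=1$ as well. Moreover, by (3.3) and Lemma 3(i), every active $k\ge2$ then satisfies

$$(D_1-D_k)_+\le G_kU_k,\qquad U_k=\min\{3\sigma,\ (e^{-X_{1k}}-1+4/q_k)_+\}.$$

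Put $U_k=0$ if $k=1$ or if there is no exceptional index. Whenever $\rho_k>0$, the index $k$ is active and $x_j<1$ for all $j<k$. We conclude that

$$\bar D\le\sum_k\rho_k\,(D_k+T_k/2+G_kU_k). \tag{3.9}$$

*Step 3: the cost of the transitions.* Almost everywhere, $Q_j\|\nabla\varphi_j\|^2$ vanishes unless $j<\ell$ and $0<x_j<1$. Consider such a $j$. By Step 2, (3.8) holds and $G_j\le2G_\ell$.

Any $k$ attaining the maximum in $t_j$ satisfies $|\log(G_k/G_j)|\le\Delta_{jk}/2$. Lemma 3(iii) and (3.2) therefore give $\|\nabla t_j\|^2\le120\,G_j/(q_jd)$ almost everywhere. Since $x_j^2\le\sin\varphi_j$,

$$4\|\nabla\varphi_j\|^2\le\kappa\,\Delta_{j\ell}G_\ell\sin\varphi_j,\qquad\text{where}\quad \kappa=\frac{Cd}{L^2N_{j\ell}}\le\frac{2C}{L^2}.$$

Take $L$ so large that $\kappa\le a:=1/3072$. For $0\le\varphi\le\pi/2$,

$$\kappa\sin\varphi\le\kappa\sin^2\varphi+\kappa\sin\varphi\cos\varphi\le2a\sin^2\varphi+\frac{\kappa^2}{4a}\cos^2\varphi.$$

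Multiplying by $Q_j$ and using (3.8), we obtain

$$4Q_j\|\nabla\varphi_j\|^2\le\rho_j\frac{T_j}2+\sum_{k>j}\rho_k\,\frac{Cd^2G_\ell}{L^4q_j^2\Delta_{j\ell}}. \tag{3.10}$$

If $k>j$ and $\rho_k>0$, then $\Delta_{j\ell}\ge\Delta_{jk}$ and $G_\ell\le2G_k\le4b_kq_k$. Also, (3.7) gives $G_j/G_k>r_{jk}$, so Lemma 3(i) forces $X_{jk}\le2\tau\Delta_{jk}+\log\lambda_j$. With a suitable absolute constant $C_1$, define

$$W_{jk}=\frac{C_1d^2}{L^4N_{jk}^2}\,\Delta_{jk}\,1\{X_{jk}\le2\tau\Delta_{jk}+\log\lambda_j\}+2U_k1\{j=1\}.$$

Then (3.9) and (3.10) combine to give

$$\bar D+4\sum_jQ_j\|\nabla\varphi_j\|^2\le\sum_k\rho_k\Big[D_k+T_k+b_kq_k\sum_{j<k}W_{jk}\Big]. \tag{3.11}$$

Each $W_{jk}$ is a function of $B_{jk}$, and for large $d$ it is supported in $A_{jk}$. It satisfies the bound in Lemma 5 with

$$a_j=C_1d^2/(L^4N_{jk}^2)+18\sigma1\{j=1\}.$$

By (3.2), $\sum_ja_j\le CL^{-4}+c_0/2$, which is at most $c_0$ for large $L$. Fix such an $L$. Apply Lemma 5 to each $\chi_ku$ in (3.5), and use (3.11). The result is

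$$4\int\|\nabla u\|^2\ge\int\Big[\bar D-2\sum_k\rho_kb_k\,q_k\sum_{j<k}EW_{jk}\Big]u^2. \tag{3.12}$$

*Step 4: the size of the remainder.* We claim that, for every $k$,

$$q_k\sum_{j<k}EW_{jk}\le C\eta_d. \tag{3.13}$$

Put $I_0=(d/2)\log(4/3)$. By Lemma 1(i), $I_{jk}\ge\min(j,k-j)\,I_0$.

Suppose first that $q_k\ge3d$. Then either $\min(q_j,q_k-q_j)\ge6d/5$, or $r\notin[\frac25,\frac35]$. In both cases Lemma 1(i) gives $I_{jk}\ge(1+c)I_0$, where we may take $c\le1$.

We have $W_{jk}\le C(d/q_j)1\{X\le2\tau\Delta\}$. This includes the exceptional index, for which $q_1\le2d$ and $U_k$ vanishes unless $X\le5/q_k$. By Lemma 1(ii),

$$q_kEW_{jk}\le Cd\,r^{-1}e^{-I+\tau N}\le Cd\,e^{-(1-C/d)I}.$$

The last step uses $1/r\le e^{1+2I/d}$ and $N\le CI$, which follow from Lemma 1(i) and (3.2). Summing over $j$ gives at most $Cd\,e^{-(1+c)I_0}$, which is at most $C\eta_d$.

Suppose next that $q_k<3d$. The sum in (3.13) is empty unless $k=2$, and then the index $1$ is exceptional. The indicator in $W_{12}$ requires $X\le-\sigma/2$, while $U_2\le2(8/q_2-X)_+$. Thus $W_{12}\le C(8/q_2-X)_+$, and Lemma 1(ii) gives

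$$EW_{12}\le C\int_{-\infty}^{8/q_2}P(X\le x)\,dx\le Cd^{-3/2}e^{-I_0}.$$

This proves (3.13).

Finally, $b_k\le1$ and $b_k\le G_k/q_k\le2\bar D/d$. So (3.12) and (3.13) give (3.1) for the stated $H$, with an absolute $C_0$. Increasing $d_0$ if necessary makes $H$ nonnegative. □

## 4. The general nested case

Without a separation assumption, we apply Theorem 3 to a coarser chain.

**THEOREM 4.** *There is an absolute constant $C$ such that, for every $p$ and every chain of nested affine subspaces of codimension at least $3$, some minimax estimator $\delta(Y)=Y+\nabla\log m(Y)$ satisfies*

$$R(\theta,\delta)\le\min_kR(\theta,\delta_k^S)+C\qquad\text{for all }\theta.$$

PROOF. We may take $d_0$ to be an integer. If $p<d_0$, use $\delta(Y)=Y$, since $D_k\le2d_0$.

Otherwise apply Theorem 3, in the same coordinates, to the chain whose codimensions are the positive multiples of $d_0$ not exceeding $p$. Let $H\ge0$ be the resulting function. If $q_k<d_0$, then $H\ge D_k-2d_0$.

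If $q_k\ge d_0$, let $\tilde q$ be the largest multiple of $d_0$ not exceeding $q_k$, and let $\tilde s$, $\tilde G$ and $\tilde D$ be the associated functions. Since $\tilde s\le s_k$, we have $\tilde G\ge G_k-2d_0$. By (3.3), $\tilde D\ge\tilde G-8$. Thus in all cases

$$H\ge D_k-2d_0-8-C_0\eta_{d_0}.$$

Taking expectations completes the proof. □

Theorem 4 covers the full chain $q_k=k+2$, which is the configuration simulated by George (1986), in every dimension. By Theorem 2, its constant cannot be made arbitrarily small.

The constants in Theorems 3 and 4 have not been optimized, so the proofs give no useful numerical bound in small dimensions. The order of the relative loss in (1.2) is exact, but we do not claim this for the additive bound in Theorem 3. We do not know an estimator in closed form with the same guarantees.
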